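# Spurious mild outliers in penalized contaminated normal clustering of well-separated groups

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how strongly the proportions of mild outliers must be penalized, in trimmed contaminated normal clustering, before they are estimated as exactly zero from data without outliers. We study the global maximizer in fixed dimension $d$, with inflation factors confined to a fixed interval $[\eta_{\min},\eta_{\max}]$, where $1<\eta_{\min}<2<\eta_{\max}$. The data form one normal group, or $k$ normal groups whose separation grows faster than $\sqrt{\log n}$. All proportions vanish with probability tending to one if and only if the lasso weight is of larger order than $\{n(\log n)^{d/2-1}\}^{1-1/\eta_{\max}}$. The smallest weight that suffices for a given cluster is a random power of $n$, whose limit law is described by the sign changes of a Poisson zeta function. For weights of order at most $\sqrt n$, which include the recommended one, all proportions vanish with probability $(\log n)^{-k(\theta_d+3/16)+o(1)}$. Here $\theta_d$ is the persistence exponent of the $d$-dimensional heat equation. We also obtain the exponent for all intermediate weights.

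**Keywords** contaminated normal · penalized likelihood · super-efficiency · persistence probability

## 1 Introduction

A robust procedure should leave clean data alone. In model-based clustering, gross outliers are commonly handled by trimming (García-Escudero et al., 2008), and mild outliers by heavy-tailed components such as the contaminated normal (CN; Tukey, 1960; Punzo and McNicholas, 2016). Farcomeni and Punzo (2020) combine the two devices. They put a lasso-type penalty on the trimming proportion $\alpha_0$ and on the proportions $\alpha_1,\dots,\alpha_k$ of mild outliers in the clusters. One aim is super-efficiency: if the clusters are normal, all these proportions should be estimated as zero. They give an extreme value argument for the weight on $\alpha_0$, and tie the weight on the other proportions to it, obtaining $\sqrt{2d}\log n$. What weight on $\alpha_1,\dots,\alpha_k$ actually achieves the aim?

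This is a boundary problem for a mixing proportion. In regular cases the unpenalized estimate is zero with limiting probability $1/2$ (Self and Liang, 1987), and any lasso weight of larger order than $\sqrt n$ raises this probability to one. The closest work is by Battey et al. (2024), who allow the density ratio of the two components to have infinite variance. For a CN with known centre and scale and a known inflation factor $\eta>2$, their result gives a positive estimate with limiting probability $1/\eta$. When the second component has a free parameter, the likelihood ratio statistic can diverge (Hartigan, 1985; see Liu et al., 2003, for gamma mixtures). Divergence shows that a zero estimate becomes rare. It does not say how rare, or what penalty would restore it.

In this work the centre, scale and inflation factor are all estimated, and we treat every sequence of weights. We assume well-separated normal groups, a large enough price for trimming, and inflation factors in a fixed compact interval with $2$ in its interior. In this setting the penalty does switch off trimming. For mild outliers it fails unless the weight exceeds a threshold, which is about $n^{0.999}$ when the inflation factor is capped at $1000$. Between $\sqrt n$ and this threshold, powers of $n$ succeed with a limiting probability strictly between zero and one. Below $\sqrt n$ the probability of success decays as a power of $\log n$, which we identify.

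Two limit objects come from other fields. The Poisson zeta function of Section 4.1, and the event that it is negative on an interval, were studied by Södergren (2013) in connection with random lattices. The exponents of Section 4.2 govern the probability that a random polynomial has no real zero (Dembo et al., 2002; Schehr and Majumdar, 2007; Dembo and Mukherjee, 2015). From that literature we borrow strong approximation and the decomposition into two independent stationary windows. Dembo and Mukherjee (2015, Remark 1.13) also predict that a negative mean lowers such exponents, and the penalty plays a similar role here.

Section 2 describes the estimator and the assumptions. Section 3 reduces the optimization to a condition on Mahalanobis distances. Section 4 contains the main results, Section 5 works out the bivariate case, and Section 6 concludes. Proofs are in the Appendix.

## 2 Methodology

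Let $x_1,\dots,x_n$ be observations in $\mathbb R^d$, and let $f_N$ denote the normal density. The CN density is
$$f_{CN}(x;\mu,\Sigma,\alpha,\eta)=(1-\alpha)f_N(x;\mu,\Sigma)+\alpha f_N(x;\mu,\eta\Sigma).$$
We maximize
$$\sum_{j=1}^k\sum_{i\in R_j}\log\{\pi_jf_{CN}(x_i;\mu_j,\Sigma_j,\alpha_j,\eta_j)\}-\nu\,(\#R_0)\log n-\rho\sum_{j=1}^k\alpha_j \tag{1}$$
over the parameters and over partitions $R_0,\dots,R_k$ of the sample. The trimmed set $R_0$ has at most $n/2$ elements; a smaller cap changes nothing below. Farcomeni and Punzo (2020) take $\nu=\sqrt{2d}$, with either $\rho=\nu\log n$ or $\rho=0$.

As in their paper, $0\le\alpha_j\le1/2$, and the ratio of the largest to the smallest eigenvalue of $\Sigma_1,\dots,\Sigma_k$ is at most $c$. We also require
$$\eta_{\min}\le\eta_j\le\eta_{\max},\qquad\text{with fixed } 1<\eta_{\min}<2<\eta_{\max}<\infty .$$
They use $\eta_{\min}=1.001$. The ContaminatedMixt package has default $\eta_{\max}=1000$ (Punzo et al., 2018). Without an upper bound, (1) has no maximizer: it diverges along $\mu_1=x_1$, $\Sigma_j=\varepsilon I$, $\eta_j=1/\varepsilon$, $\alpha_j=1/2$ as $\varepsilon\to0$.

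It is convenient to put $s=1-1/\eta$. Then $s$ ranges over $J=[s_0,s_1]$, with $0<s_0<1/2<s_1=1-1/\eta_{\max}$.

**Assumption A** The observations are independent and form $k$ groups. Group $j$ consists of $n_j$ draws from $N(\mu_j^0,\Sigma_j^0)$, with $n_j/n\to\pi_j^0>0$. The values $k$, $d$ and $\Sigma_j^0$ are fixed, and the true eigenvalue ratio is strictly less than $c$. If $k\ge2$, then $\min_{j\ne l}\|\mu_j^0-\mu_l^0\|/\sqrt{\log n}\to\infty$. Finally, $\nu\ge\nu_0$ for a fixed $\nu_0>1$.

The choice $\nu=\sqrt{2d}$ satisfies the last condition for every $d$. For a deterministic sequence of weights $\rho=\rho_n\ge0$, we study
$$p_n=P(\hat\alpha_1=\dots=\hat\alpha_k=0).$$

## 3 Penalized estimation with clean data

Let $\delta_i$ be the squared Mahalanobis distance of $x_i$ from the sample mean of its own group, based on the sample covariance matrix of that group (with divisor $n_j$). Define
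$$S_j(s)=\sum_{i\in\text{group }j}\big\{(1-s)^{d/2}e^{s\delta_i/2}-1\big\},\qquad M_j=\max_{s\in J}S_j(s).$$
This is the directional derivative of mixture theory (Lindsay, 1983). It compares the empirical moment generating function of the distances with that of a $\chi^2_d$ variable. Although (1) is not concave, this local quantity decides whether the global maximum lies on the boundary.

**Proposition 1** *Under Assumption A there are $\kappa>0$ and an event of probability $1-O(n^{-\kappa})$ on which the following holds for all $\rho\ge0$ and $\nu\ge\nu_0$. A maximizer of (1) exists. Every maximizer has $R_0=\emptyset$ and recovers the groups up to labelling. Moreover, $\hat\alpha_j=0$ if and only if $\rho\ge M_j$, and in that case $\hat\mu_j$ and $\hat\Sigma_j$ are the sample mean and covariance matrix of group $j$.*

*Proof* See Appendix A.

Thus $M_j$ is the weight at which the trajectory of $\hat\alpha_j$ reaches zero. Since the groups are independent,
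$$p_n=\prod_{j=1}^kP(M_j\le\rho_n)+O(n^{-\kappa}).\tag{2}$$
The proof also shows that $\hat\alpha_j\to0$ in probability for every choice of weights. Our results concern exact zeros, and do not say that the spurious proportions are large.

## 4 Selecting the penalty parameter

### 4.1 Large penalties

We first give the exact condition for super-efficiency.

**Theorem 1** *Under Assumption A, $p_n\to1$ if and only if*
$$\frac{\rho_n}{\{n(\log n)^{d/2-1}\}^{1-1/\eta_{\max}}}\to\infty .\tag{3}$$

To describe smaller weights, let $U_1<U_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Put
$$\zeta(s)=\lim_{u\to\infty}\Big\{\sum_{U_i\le u}U_i^{-s}-\frac{u^{1-s}}{1-s}\Big\},\qquad \tfrac12<s<1,$$
and
$$\Theta=\sup\{s\in(\tfrac12,s_1]:\zeta(s)>0\}.$$
The set in braces is almost surely non-empty. Hence $\Theta$ is either $s_1$ or the point at which $\zeta$ last leaves the positive values before $s_1$.

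**Theorem 2** *Under Assumption A, the variables $\log\max(1,M_j)/\log n$, $j=1,\dots,k$, converge jointly in distribution to independent copies of $\Theta$. One has $P(\Theta>1/2)=1$ and $P(\Theta=s_1)=1/\eta_{\max}$. If $\rho_n=n^{\gamma+o(1)}$ with $1/2<\gamma<s_1$, then*
$$p_n\to q(\gamma)^k,\qquad q(\gamma)=P\Big(\max_{\gamma\le s\le s_1}\zeta(s)<0\Big),\qquad 0<q(\gamma)\le\gamma .$$

The limit does not depend on the dimension or on the group parameters. With $\eta_{\max}=1000$, even the weight $n^{0.9}$ leaves a spurious component in a given cluster with limiting probability at least $0.1$.

A weight satisfying (3) is costly when mild outliers do exist. This is an extreme form of the conflict between selection and estimation known for the lasso (Zou, 2006).

**Corollary 1** *Let $k=1$ and $\nu\ge\nu_0>1$, and let $\rho_n$ satisfy (3). Suppose the data are a random sample from a CN with parameter $\vartheta=(\mu,\Sigma,\alpha,\eta)$, where $0<\alpha<1/2$ and $\eta>1$. There is $b>0$ such that, with probability tending to one, every maximizer satisfies $\|\hat\vartheta-\vartheta\|\ge b\min(1,\rho_n/n)$.*

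Up to a logarithmic factor, the estimator then converges no faster than $n^{-1/\eta_{\max}}$.

*Proofs* See Appendix C.

### 4.2 Small penalties

Let $Y$ be a centred stationary Gaussian process with covariance $\operatorname{sech}^{d/2}(\tau/2)$ at lag $\tau$. Dembo and Mukherjee (2015, Lemma 1.1 and Remark 1.2) show that there is $\theta_d\in(0,\infty)$ such that
$$\frac1T\log P\Big(\sup_{[0,T]}Y\le\varepsilon_T\Big)\to-\theta_d\qquad\text{whenever }\varepsilon_T\to0 .\tag{4}$$
They also show that the $d$-dimensional heat equation, started from white noise, keeps its sign at a point during $[1,t]$ with probability $t^{-\theta_d+o(1)}$. It is known that $\theta_2=3/16$ (Poplavskyi and Schehr, 2018; FitzGerald et al., 2022, Section 3.1).

**Theorem 3** *Under Assumption A, let $\rho_n\ge0$ be any sequence. Put $r_n=\max(e,\rho_n/\sqrt n)$ and*
$$w_n^-=\Big(1-\frac{4\log r_n}{d\log\log n}\Big)_+,\qquad w_n^+=\Big(1-\frac{\log\log r_n}{\log\log n}\Big)_+ .$$
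*Then*
$$p_n=(\log n)^{-k(\theta_dw_n^-+\frac3{16}w_n^+)+o(1)} .$$
*In particular, $p_n=(\log n)^{-k(\theta_d+3/16)+o(1)}$ if $\rho_n=O(\sqrt n)$.*

*Proof* See Appendix D.

The exponent comes from inflation factors near $\eta=2$, where the variance of the score becomes infinite. Just below $2$, the score is driven by observations well inside the range of the sample. Their radial density depends on $d$, and they contribute $\theta_d$. Just above $2$, the score is driven by observations near the edge of the sample, which contribute $3/16$ in every dimension. A growing penalty removes the first contribution before it affects the second.

## 5 Example about bivariate clusters

For $d=2$ all exponents are explicit. Table 1 lists the regimes.

**Table 1** Probability that no mild outliers are fitted, for $d=2$ under Assumption A.

| Weight $\rho_n$ | $p_n$ |
|---|---|
| $O(\sqrt n)$, including $0$ and $2\log n$ | $(\log n)^{-3k/8+o(1)}$ |
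| $\sqrt n\,(\log n)^b$, $\ 0\le b\le1/2$ | $(\log n)^{-3k(1-b)/8+o(1)}$ |
| $\sqrt n\,\exp\{(\log n)^b\}$, $\ 0<b<1$ | $(\log n)^{-3k(1-b)/16+o(1)}$ |
| $n^\gamma$, $\ 1/2<\gamma<s_1$ | tends to $q(\gamma)^k\in(0,\gamma^k]$ |
| of larger order than $n^{s_1}$ | tends to $1$ |

The recommended weight $2\log n$ gives the same exponent as no penalty at all. This does not conflict with the favourable simulations of Farcomeni and Punzo (2020). At their sample size $n=200$, the weight is about $10.6$, which is comparable with $\sqrt n\approx14.1$.

## 6 Conclusions

For well-separated normal groups and bounded inflation factors, the two parts of the penalty act on very different scales. A price $\nu\log n$ per trimmed point removes trimming for any fixed $\nu>1$. Removing the mild outliers takes a weight $n^{\Theta+o(1)}$, with $\Theta>1/2$ random.

Farcomeni and Punzo (2020) suggest increasing $\nu$ and checking whether $\hat\alpha_0$ reaches zero before the other proportions, in order to tell mild from gross outliers. By Proposition 1 and Theorem 2, this ordering occurs with probability tending to one under Assumption A, where there are no outliers of either kind. It is therefore not in itself evidence of mild outliers.

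Our results are asymptotic and concern the global maximizer, which an iterative algorithm may miss. They do not cover groups with fixed overlap, for which classification likelihood estimates are themselves biased (Bryant and Williamson, 1978). That case, and an upper bound $\eta_{\max}$ growing with $n$, are left open.

## Appendix A: Proof of Proposition 1

Throughout, $a=d/2$. The letter $C$ denotes positive constants that do not depend on $n$, $s$, $\rho$ or $\nu$ and may change between occurrences. "With high probability" (w.h.p.) means with probability $1-O(n^{-\kappa})$ for some $\kappa>0$.

For independent centred variables and $1\le p\le2$, one has $E|\sum X_i|^p\le2\sum E|X_i|^p$ (von Bahr and Esseen, 1965). With finite bracketing this gives the following uniform law, which we apply within groups after subtracting $\mu_j^0$.

> (U) Let a family of functions be continuous in a compact parameter and have an $L^p$ envelope for some $p>1$. For each fixed $\varepsilon>0$, w.h.p. all its sample averages are within $\varepsilon$ of their expectations.

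Write $\xi=(\mu,\Sigma)$, $T_\xi(x)=\frac12(x-\mu)'\Sigma^{-1}(x-\mu)$ and $g_{s,\xi}=(1-s)^ae^{sT_\xi}-1$. Then $f_{CN}=f_N\,(1+\alpha g_{s,\xi})\ge f_N/2$.

Fix $s_2\in(s_1,1)$ and $1<p<1/s_2$. For $\xi$ near a true value $\xi^0$, the function $g_{s,\xi}$ and its first two derivatives in $(s,\xi)$ are bounded by $C\exp(s_2T_{\xi^0})$. This envelope is in $L^p$.

**Step 1: the partition.** W.h.p. the true partition and parameters give (1) a value at least $-Cn$. By the Vapnik–Chervonenkis inequality, there is $r_0>0$ such that w.h.p. no ball of radius $r_0$ contains more than $n/(4k)$ observations.

Consider any configuration with value at least $-Cn$. Let $\lambda$ be the largest eigenvalue of its scale matrices, and put
$$h=n-\#R_0\ge n/2,\qquad Q=\sum_{j\ge1}\sum_{i\in R_j}\|x_i-\mu_j\|^2 .$$
The bound on balls gives $Q\ge r_0^2n/4$. By the constraints, (1) is at most
$$h(C-a\log\lambda)-\frac{Q}{2\eta_{\max}\lambda}-\nu\,(\#R_0)\log n .$$
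It follows that $C^{-1}\le\lambda\le C$, $Q\le Cn$ and $\#R_0\le Cn/\log n$.

W.h.p., group $j$ then has at least $n_j/2$ retained points within distance $C$ of $\mu_j^0$. Since $Q\le Cn$, some fitted centre is within distance $C$ of $\mu_j^0$. The true centres separate, so after relabelling $\|\mu_j-\mu_j^0\|\le C$ for every $j$. The configurations under consideration therefore form a compact set, and a maximizer exists.

For $k\ge2$, let $D_n$ be the minimal separation. W.h.p. every observation is within $C\sqrt{\log n}=o(D_n)$ of its true centre. A point assigned to a wrong cluster adds at least $D_n^2/4$ to $Q$, so there are $o(n)$ such points. Hence $\hat\pi_j=\#R_j/h\ge C^{-1}$ at a maximizer. The contribution of a point to (1) is then at least $-C\log n$ in its own cluster and at most $C-D_n^2/C$ in any other. So a maximizer assigns no point to a wrong cluster.

**Step 2: consistency.** Evaluated in its own cluster, a point of group $j$ has log-contribution bounded in absolute value by $C(1+\|x_i-\mu_j^0\|^2)$. By the Cauchy–Schwarz inequality, the sum of these bounds over $R_0$ is w.h.p. at most $C\sqrt{n\,\#R_0}=o(n)$.

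The penalties are non-negative, and they vanish at the true configuration with $\pi_j=n_j/n$. Comparing a maximizer with that configuration gives
$$\sum_j\sum_{i\in\text{group }j}\log\frac{f_{CN}(x_i;\hat\xi_j,\hat\alpha_j,\hat\eta_j)}{f_N(x_i;\xi_j^0)}\ge-o(n).$$
The Kullback–Leibler divergence is continuous on the compact parameter set found in Step 1. It vanishes only when $\alpha=0$ and $\xi=\xi_j^0$, because a CN with $0<\alpha\le1/2$ and $\eta>1$ has positive excess kurtosis. By (U), for each fixed $\varepsilon>0$, w.h.p. every maximizer satisfies $\|\hat\xi_j-\xi_j^0\|\le\varepsilon$ and $\hat\alpha_j\le\varepsilon$.

**Step 3: no trimming.** W.h.p. $T_{\xi_j^0}(x_i)\le(1+\varepsilon)\log n$ throughout group $j$. For small $\varepsilon$ and large $n$, it follows that
$$-\log\{\hat\pi_jf_{CN}(x_i;\hat\xi_j,\hat\alpha_j,\hat\eta_j)\}\le C+(1+C\varepsilon)\log n<\nu_0\log n .$$
Returning a trimmed point to its cluster would increase (1). Hence $R_0=\emptyset$.

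**Step 4: the boundary condition.** For small $\varepsilon$, the eigenvalue constraint is inactive on the neighbourhoods of Step 2. The problem therefore separates over groups. Fix one group, drop its index, and write $n$ for its size.

Let $\bar\xi$ be the sample mean and covariance matrix, and put $\Delta=\xi-\bar\xi$. Let $\mathcal I$ be the normal Fisher information at $\xi^0$. Put $g_s=g_{s,\xi^0}$ and
$$v_s=E(g_s\nabla_\xi\log f_N)=-E\nabla_\xi g_{s,\xi},$$
where derivatives are taken at $\xi^0$. The second equality follows by differentiating $\int g_{s,\xi}f_N(\cdot;\xi)=0$.

The normal scores are polynomials and $g_s$ is not, so $v_s'\mathcal I^{-1}v_s<Eg_s^2\le\infty$. By monotone convergence and compactness of $J$, there is $K$ such that
$$v_s'\mathcal I^{-1}v_s<E(g_s^2\chi)\quad\text{for all }s\in J,\qquad\chi=1\{T_{\xi^0}\le K\}.$$
Consequently the quadratic form $\Delta'\mathcal I\Delta+2\alpha v_s'\Delta+\alpha^2E(g_s^2\chi)$ is positive definite, uniformly in $s$.

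Apply $\log(1+z)\le z-z^2/2+z^3/3$ where $\chi=1$, and $\log(1+z)\le z$ elsewhere. This gives
$$\log(1+\alpha g_{s,\xi})\le\alpha g_{s,\xi}-\tfrac12\alpha^2g_{s,\xi}^2\chi+C\alpha^3 .$$
Expand $\sum\log f_N(x_i;\xi)$ to second order and $\sum g_{s,\xi}(x_i)$ to first order around $\bar\xi$, and apply (U) to the derivatives and to $g_{s,\xi}^2\chi$. Given $\varepsilon'>0$, for small enough $\varepsilon$ we obtain w.h.p., throughout the neighbourhood,
$$\sum_i\log\frac{f_{CN}(x_i;\xi,\alpha,\eta)}{f_N(x_i;\bar\xi)}\le\alpha S(s)-\frac n2\big\{\Delta'\mathcal I\Delta+2\alpha v_s'\Delta+\alpha^2E(g_s^2\chi)\big\}+\varepsilon'n(\alpha^2+\|\Delta\|^2).$$
For small $\varepsilon'$, the right side is at most $\alpha S(s)-n(\alpha^2+\|\Delta\|^2)/C$.

If $\rho\ge M$, every maximizer therefore has $\alpha=0$ and $\xi=\bar\xi$. If $\rho<S(s)$ for some $s$, the criterion has positive derivative in $\alpha$ at $(\bar\xi,0)$, which is the best point with $\alpha=0$. Then no maximizer has $\alpha=0$. None of the events used depends on $\rho$ or on $\nu\ge\nu_0$. ∎

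## Appendix B: A Poisson approximation

From now on we treat one group and write $n$ for its size. Replacing $n$ by $n_j$ changes the normalization in (3) by a bounded factor. It changes the exponents in Theorems 2 and 3 by $o(1)$.

Let $f$ and $\bar F$ be the density and survival function of the gamma law with shape $a$ and unit scale. For $0<u\le n$, define $t_u$ by $n\bar F(t_u)=u$. Let $\Pi$ be a unit-rate Poisson counting process, and put $\tilde\Pi(u)=\Pi(u)-u$. Define
$$\psi_s(t)=(1-s)^ae^{st}-1-\frac s{1-s}(t-a),\qquad Z(s)=\int_0^n\psi_s(t_u)\,d\tilde\Pi(u).$$
Note that $\int\psi_sf=0$ and $|\psi_s'(t)|\le Ce^{st}$, where the prime denotes differentiation in $t$. By Fubini's theorem,
$$Z(s)=\psi_s(0)\tilde\Pi(n)+\int_0^\infty\tilde\Pi\{n\bar F(t)\}\,\psi_s'(t)\,dt .\tag{5}$$

**Lemma 1** *For each $n$, the processes $S$ and $Z$ can be coupled so that w.h.p. $\sup_J|S-Z|\le\sqrt n$.*

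*Proof* By affine invariance, take $\xi^0=(0,I)$. Then $T_i=\|x_i\|^2/2$ has density $f$.

Suppose that the functions $h_s$ are centred, and that $h_s$ and $\partial_sh_s$ have an $L^p$ envelope. Bounding a supremum by the value at $s_0$ plus the integral of the absolute derivative gives
$$E\sup_{s\in J}\Big|\sum_{i\le m}h_s(x_i)\Big|\le Cm^{1/p}.\tag{6}$$

W.h.p. $\|\bar\xi-\xi^0\|\le n^{-1/2}\log n$. By (6) and Markov's inequality, w.h.p. $\sum_i\nabla_\xi g_{s,\xi^0}(x_i)=-nv_s+O(n^{1-\kappa})$ uniformly in $s$. A Taylor expansion now gives, w.h.p. and uniformly in $s$,
$$S(s)=\sum_ig_s(x_i)-nv_s'(\bar\xi-\xi^0)+o(\sqrt n).$$
The expected derivative of $g_{s,\xi}$ in $\mu$ is zero. In $\Sigma$, in the direction $A$, it is $-s\operatorname{tr}(A)/\{2(1-s)\}$. Also $n\operatorname{tr}(\bar\Sigma-I)=2\sum(T_i-a)+O(\log^2n)$ w.h.p. Hence $S(s)=\sum_{i\le n}\psi_s(T_i)+o(\sqrt n)$.

Extend the sample and replace $n$ in the last sum by an independent Poisson variable $m$ with mean $n$. W.h.p. $|m-n|\le\sqrt n\log n$. By (6) and Markov's inequality, the sum w.h.p. changes by at most $\sqrt n/2$. The points $n\bar F(T_i)$, $i\le m$, form a unit-rate Poisson process on $[0,n]$, so the new sum is $Z(s)$. ∎

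## Appendix C: Proofs of Theorems 1 and 2 and Corollary 1

Use a single process $\Pi$ for all $n$. Integration by parts gives $\zeta(s)=s\int_0^\infty\tilde\Pi(u)u^{-s-1}du$. Put
$$A_n(s)=(1-s)^ae^{st_1},\qquad\text{where}\quad e^{t_1}\sim n(\log n)^{a-1}/\Gamma(a).$$

**Lemma 2** *Almost surely, the following statements hold.*

*(i) For every $\varepsilon>0$, $|Z(s)|\,n^{-\max(s,1/2)-\varepsilon}$ is bounded uniformly in $s\in J$ and $n$.*

*(ii) For every $\gamma\in(1/2,s_1)$, $Z(s)/A_n(s)\to\zeta(s)$ uniformly on $[\gamma,s_1]$.*

*Proof* Almost surely, for each $\beta_0\in(1/2,1)$ there is a random constant $C'$ such that $|\tilde\Pi(u)|\le C'u^\beta$ for all $u>0$ and $\beta\in[\beta_0,1]$. For (i), take $\varepsilon$ small and use $\beta=\max(s,1/2)+\varepsilon$ in (5).

For (ii), substitute $t=t_1+v$ in (5). Then $n\bar F(t_1+v)\to e^{-v}$, and $\psi_s'(t_1+v)/A_n(s)\to se^{sv}$ uniformly in $s$. The gamma hazard rate tends to one, so $n\bar F(t_1+v)\le C_\varepsilon e^{-v+\varepsilon|v|}$ for $v\ge-t_1$.

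Use $\beta=1$ for $v>0$, and a fixed $\beta\in(1/2,\gamma)$ for $v<0$. For small $\varepsilon$, this gives an integrable bound on the normalized integrand, uniformly in $s$. The boundary term vanishes after normalization. Dominated convergence gives the limit $s\int\tilde\Pi(e^{-v})e^{sv}dv=\zeta(s)$. ∎

We need four properties of $\zeta$; compare Södergren (2013).

(a) The variable $\zeta(s)$ is centred and stable with index $1/s$, with only positive jumps. It is therefore unbounded above, and $P(\zeta(s)>0)=1-s$ (Zolotarev, 1986; Battey et al., 2024, equation (14)).

(b) The variable $\max_{[\gamma,s_1]}\zeta$ has no atom. Indeed, given $U_2,U_3,\dots$, it is a strictly decreasing function of $U_1$, which is uniform on $(0,U_2)$.

(c) One has $q(\gamma)>0$. On the event $\Pi(u)=0$,
$$\zeta(s)=-\frac{u^{1-s}}{1-s}+\int_u^\infty v^{-s}d\tilde\Pi(v).$$
The integral is independent of this event. As $u\to\infty$, it tends to zero almost surely, uniformly on $[\gamma,s_1]$.

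(d) Almost surely $\limsup_{s\downarrow1/2}\zeta(s)=\infty$. This is a tail event for the increments of $\Pi$. Its probability is at least $1/2$, because $\sqrt{2s-1}\,\zeta(s)$ tends in law to $N(0,1)$ by the central limit theorem for Poisson integrals. Kolmogorov's zero–one law applies.

*Proof of Theorem 1* By Lemmas 1 and 2, $M=O_P\{A_n(s_1)\}$. Together with (2), this shows that (3) is sufficient. If (3) fails, then $\rho_n\le CA_n(s_1)$ along a subsequence. Along it, $\limsup P(M\le\rho_n)\le P\{\zeta(s_1)\le C+1\}<1$ by (a). ∎

*Proof of Theorem 2* By (d), $\Theta>1/2$ almost surely. If $\zeta(s)>0$, Lemma 2(ii) gives $Z(s)=n^{s+o(1)}$.

Conversely, by (b), almost surely $\max_{[\gamma,s_1]}\zeta<0$ for every rational $\gamma\in(\Theta,s_1)$. For such $\gamma$, eventually $Z<0$ on $[\gamma,s_1]$, while Lemma 2(i) gives $Z\le n^{\gamma+o(1)}$ on $[s_0,\gamma]$. If $\Theta=s_1$, the upper bound follows from Lemma 2(i) alone.

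Thus $\max_JZ=n^{\Theta+o(1)}$ almost surely. Lemma 1 and independence of the groups give the convergence in distribution.

By (b) and continuity of $\zeta$, both $P(\Theta<\gamma)$ and $P(\Theta\le\gamma)$ equal $q(\gamma)$. So (2) gives $p_n\to q(\gamma)^k$. Finally, (a) gives $q(\gamma)\le P\{\zeta(\gamma)<0\}=\gamma$ and $P(\Theta=s_1)=P\{\zeta(s_1)>0\}=1/\eta_{\max}$, and (c) gives $q(\gamma)>0$. ∎

*Proof of Corollary 1* It suffices to consider maximizers with $\|\hat\vartheta-\vartheta\|\le\varepsilon$, for a small fixed $\varepsilon$. With probability tending to one, $\max_iT_\xi(x_i)/\eta\le(1+\varepsilon)\log n$. Since $f_{CN}\ge\alpha f_N(\cdot;\mu,\eta\Sigma)$, the argument of Step 3 shows that nothing is trimmed.

The estimate $\hat\alpha$ is interior, so $\sum_i\partial_\alpha\log f_{CN}(x_i;\hat\vartheta)=\rho_n$. Near $\vartheta$, this score is bounded and its gradient is at most $C(1+\|x\|^2)$. At $\vartheta$ it has mean zero. Hence
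$$\rho_n\le O_P(\sqrt n)+Cn\|\hat\vartheta-\vartheta\|$$
with probability tending to one. Condition (3) implies $\rho_n/\sqrt n\to\infty$, and the claim follows. ∎

## Appendix D: Proof of Theorem 3

Put $L=\log n$, $r=r_n$ and $y=s-1/2$. Call a probability *negligible* if it is $O(L^{-m})$ for every $m$. Passing to subsequences, assume that $w_n^\pm\to w^\pm\in[0,1]$. By (2) and Lemma 1, it suffices to show that both probabilities
$$P\big(\max_JZ\le\rho_n\pm\sqrt n\big)$$
equal $L^{-\theta_dw^--\theta_2w^++o(1)}$.

**Step 1: the extreme observations.** Put
$$N=(\log L)^4,\qquad H=t_N\sim L,\qquad B(s)=H^{(a-1)/2}e^{yH}.$$
Since $N/n=\bar F(H)$, the function $B(s)$ is within constant factors of $\sqrt{N/n}\,e^{sH}$.

Fix $t_0$ so large that, for $t\ge t_0$ and $s\in J$,
$$C^{-1}e^{st}\le\psi_s(t)\le Ce^{st},\qquad\psi_s'(t)>0,\qquad|\partial_s\log\psi_s(t)-t|\le C .\tag{7}$$
Let $Z_0(s)=\int_0^N\psi_s(t_u)\,d\tilde\Pi(u)$. Discarding the positive terms gives the deterministic bound
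$$Z_0(s)\ge-n\int_H^\infty\psi_sf\ge-C\sqrt{nN}\,B(s).$$
On the event $E_N=\{\Pi(u)\le u\text{ for all }u\le N\}$, we have
$$Z_0(s)=\psi_s(H)\tilde\Pi(N)+\int_H^\infty\tilde\Pi\{n\bar F(t)\}\psi_s'(t)\,dt\le0\qquad\text{for all }s\in J .$$
The ballot theorem (Takács, 1967) gives $P(E_N)=E\{1-\Pi(N)/N\}_+\ge C^{-1}N^{-1/2}$, which is $L^{-o(1)}$.

**Step 2: Gaussian approximation.** We use the Komlós–Major–Tusnády theorem for a Poisson process (Ethier and Kurtz, 1986, Chapter 7, Section 5). It provides a Brownian motion $\mathcal B$ such that
$$P\Big(\sup_{v\le V}|\tilde\Pi(v)-\mathcal B(v)|>C\log V+z\Big)\le Ce^{-z/C}\qquad(V\ge1,\ z>0).$$
Apply it to the increments of $\Pi$ after time $N$, and take a union bound over dyadic $V$. We obtain $\mathcal B$, independent of $\Pi$ on $[0,N]$, such that outside a negligible event
$$D(u)=\tilde\Pi(u)-\tilde\Pi(N)-\mathcal B(u-N)$$
satisfies $|D(u)|\le C\log u+(\log L)^{3/2}$ for all $u\ge N$.

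For $t\le H$, we have $\log\{n\bar F(t)\}\le\log N+C(1+H-t)$. As in (5), it follows that
$$\Big|\int_N^n\psi_s(t_u)\,dD(u)\Big|\le CL+C(\log L)^{3/2}e^{sH}\le\sqrt n\,B(s)$$
for large $n$. After the change of variable $u=n\bar F(t)$, the corresponding integral against $\mathcal B$ becomes $\sqrt n\,G(s)$, where
$$G(s)=\int_0^H\psi_s(t)\sqrt{f(t)}\,dW(t)$$
and $W$ is a Brownian motion independent of $E_N$. Combining this with Step 1 gives, up to negligible terms,
$$P\big(\max_JZ\le\rho_n+\sqrt n\big)\le P\big(G\le2r+C\sqrt NB\text{ on }J\big),\tag{8}$$
$$P\big(\max_JZ\le\rho_n-\sqrt n\big)\ge P(E_N)\,P\big(G\le r-4-B\text{ on }J\big).\tag{9}$$
Write $G=G_0+G_1$, where $G_0$ is the integral over $[0,t_0]$.

**Step 3: two stationary windows.** For small $\varepsilon>0$, define
$$I_-=\{s:L^{-1+\varepsilon}\le-y\le L^{-1+w^--\varepsilon}\},\qquad I_+=\{s:L^{-w^++\varepsilon}\le y\le L^{-\varepsilon}\}.$$
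If $w^\pm=0$, the corresponding window is empty. Otherwise it has length $(w^\pm-2\varepsilon)\log L$ in the variable $\tau=\log|y|$.

On $[0,H/2]$, let $W_-(t)=W(t)$ and $W_+(t)=W(H)-W(H-t)$. Extend these to independent Brownian motions on $[0,\infty)$, and put
$$Y_-(\tau)=\frac{(2|y|)^{a/2}}{\sqrt{\Gamma(a)}}\int_0^\infty e^{-|y|t}t^{(a-1)/2}dW_-(t),\qquad Y_+(\tau)=\sqrt{2y}\int_0^\infty e^{-yt}dW_+(t).$$
These processes are independent and stationary. Their covariances at lag $\tau$ are $\operatorname{sech}^a(\tau/2)$ and $\operatorname{sech}(\tau/2)$, respectively. Put
$$\sigma_-(s)=(1-s)^a(2|y|)^{-a/2},\qquad\sigma_+(s)=\frac{(1-s)^aB(s)}{\sqrt{2y\,\Gamma(a)}} .$$

The exponential term of $\psi_s$ contributes $(1-s)^a\Gamma(a)^{-1/2}\int_0^He^{yt}t^{(a-1)/2}dW(t)$ to $G(s)$. On $I_\pm$ we have $|y|H\ge L^\varepsilon/2$, and the difference $G/\sigma_\pm-Y_\pm$ consists of the following terms.

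1. The affine part of $\psi_s$ contributes a variable of bounded variance, divided by $\sigma_\pm$. Here $\sigma_-\ge C^{-1}L^{\varepsilon a/2}$ and $\sigma_+\ge\exp(L^\varepsilon/3)$.
2. The parts of the integrals outside the half of $[0,H]$ shared by $W$ and $W_\pm$ have variance at most $Ce^{-|y|H/2}$.
3. On $I_+$, after time reversal, the factor $(1-t/H)^{(a-1)/2}$ is replaced by $1$ for $t\le H/2$. This contributes variance at most $C(yH)^{-2}$.

Differentiation in $\tau$ multiplies the kernels in terms 2 and 3 by $O(1+|y|t)$, which preserves these bounds. In term 1 it introduces a factor $O(1)$ on $I_-$ and $O(L)$ on $I_+$. So the difference and its $\tau$-derivative have standard deviations at most $L^{-b}$, for some $b=b(\varepsilon)>0$.

The expected supremum of the absolute difference is therefore at most $L^{-b}(1+\log L)$. By the Borell inequality (Adler and Taylor, 2007), outside a negligible event,
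$$\sup_{I_\pm}|G/\sigma_\pm-Y_\pm|\le L^{-b/2}.\tag{10}$$
The same bound holds for $G_1$, because $G_0$ can be included in term 1.

We also have
$$\sup_{I_\pm}\,(r+\sqrt NB)/\sigma_\pm\to0 .\tag{11}$$
Indeed, if $w^->0$, then $r=L^{(1-w^-)a/2+o(1)}$. On $I_-$ we have $\sigma_-\ge C^{-1}L^{(1-w^-+\varepsilon)a/2}$ and $B\le L^Ce^{-L^\varepsilon/2}$. If $w^+>0$, then $\log r=L^{1-w^++o(1)}$. On $I_+$ we have $\log\sigma_+\ge L^{1-w^++\varepsilon}/3$ and $B/\sigma_+\le CL^{-\varepsilon/2}$.

**Step 4: upper bound.** Restrict the event on the right of (8) to $I_-\cup I_+$. By (10), (11), independence of $Y_\pm$, and (4), its probability is at most
$$L^{-\theta_d(w^--2\varepsilon)_+-\theta_2(w^+-2\varepsilon)_++o(1)} .$$
Let $\varepsilon\to0$.

**Step 5: lower bound.** The process $G_0$ is continuous and independent of $G_1$, and its law does not depend on $n$. So $P(\max_JG_0\le C)\ge1/2$. By (9), it remains to bound from below the probability that
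$$G_1\le r-C-B\quad\text{on }J.\tag{12}$$
By (7), $G_1$ has non-negative covariances. Slepian's inequality (Adler and Taylor, 2007) shows that the probability of (12) is at least the product of the corresponding probabilities over any finite partition of $J$.

Let $\sigma^2(s)=\operatorname{Var}G_1(s)$ and $V=G_1/\sigma$. By (7), $\sigma^2$ is within constant factors of $\int_{t_0}^He^{2yt}t^{a-1}dt$. Considering the first and last unit intervals of integration, we find a constant $A$ such that $C+B\le A\sigma$ on $J$.

Differentiating the normalized kernel shows that $E(\partial_sV)^2$ is the variance of $\partial_s\log\psi_s(t)$ under the probability density $\psi_s^2f/\sigma^2$ on $[t_0,H]$. By (7), this density is within constant factors of the density proportional to $e^{2yt}t^{a-1}$, and $\partial_s\log\psi_s(t)=t+O(1)$.

Bound the variance of $t$ by its second moment about $0$ when $y\le-1/L$, by its second moment about $H$ when $y\ge1/L$, and by $H^2$ otherwise. This gives
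$$E(\partial_sV)^2\le C(|y|+1/L)^{-2}.$$
In the clock $dz=ds/(|y|+1/L)$, the derivative of $V$ therefore has bounded variance. The length of $J$ in this clock is $O(\log L)$. We partition $J$ into three kinds of sets.

*The windows.* By (10) for $G_1$, (11) and (4) with negative levels, the windows $I_-$ and $I_+$ contribute factors at least $L^{-\theta_dw^--o(1)}$ and $L^{-\theta_2w^+-o(1)}$.

*The set where the penalty dominates.* Let $I_0$ contain all $s\in J$ with $-y\ge L^{-1+w^-+\varepsilon}$. If $w^+<1$, take $\varepsilon<1-w^+$ and include also all $s$ with $0\le y\le L^{-w^+-\varepsilon}$.

On the first part, $\sigma\le CL^{(1-w^--\varepsilon)a/2}$ and $r\ge L^{(1-w^-)a/2-o(1)}$. On the second, $\log\sigma\le CL^{1-w^+-\varepsilon}$ and $\log r\ge L^{1-w^+-o(1)}$. Thus $r/\sigma\ge L^{\varepsilon a/4}$ on $I_0$ for large $n$. Since $E\sup_J|V|\le C\log L$, the inequality in (12) holds throughout $I_0$ with probability tending to one.

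*The remainder.* What is left consists of at most four intervals, of total $z$-length at most $6\varepsilon\log L+O(1)$. Cut them into cells of $z$-length at most $h_0$. On each cell,
$$P(V\le-A\text{ throughout})\ge\Phi(-A-1)-P\Big(\int_{\text{cell}}|\partial_zV|\,dz>1\Big)\ge\Phi(-A-1)-Ch_0,$$
where $\Phi$ is the standard normal distribution function. Choose $h_0$, independently of $\varepsilon$ and $n$, so that the last bound is positive. The cells then contribute a factor at least $L^{-C\varepsilon-o(1)}$.

Multiplying these factors and using $P(E_N)=L^{-o(1)}$ in (9), we obtain the lower bound
$$L^{-\theta_dw^--\theta_2w^+-C\varepsilon-o(1)},$$
with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ and substituting $\theta_2=3/16$ completes the proof. ∎

## References

Adler RJ, Taylor JE (2007) Random fields and geometry. Springer, New York

Battey H, McCullagh P, Xiang D (2024) Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162

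Bryant P, Williamson JA (1978) Asymptotic behaviour of classification maximum likelihood estimates. Biometrika 65:273–281

Dembo A, Mukherjee S (2015) No zero-crossings for random polynomials and the heat equation. Ann Probab 43:85–118

Dembo A, Poonen B, Shao QM, Zeitouni O (2002) Random polynomials having few or no real zeros. J Am Math Soc 15:857–892

Ethier SN, Kurtz TG (1986) Markov processes: characterization and convergence. Wiley, New York

Farcomeni A, Punzo A (2020) Robust model-based clustering with mild and gross outliers. TEST 29:989–1007

FitzGerald W, Tribe R, Zaboronski O (2022) Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. Ann Probab 50:2409–2474

García-Escudero LA, Gordaliza A, Matrán C, Mayo-Iscar A (2008) A general trimming approach to robust cluster analysis. Ann Stat 36:1324–1345

Hartigan JA (1985) A failure of likelihood asymptotics for normal mixtures. In: Proceedings of the Berkeley conference in honor of Jerzy Neyman and Jack Kiefer, vol II. Wadsworth, pp 807–810

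Lindsay BG (1983) The geometry of mixture likelihoods: a general theory. Ann Stat 11:86–94

Liu X, Pasarica C, Shao Y (2003) Testing homogeneity in gamma mixture models. Scand J Stat 30:227–239

Poplavskyi M, Schehr G (2018) Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. Phys Rev Lett 121:150601

Punzo A, Mazza A, McNicholas PD (2018) ContaminatedMixt: an R package for fitting parsimonious mixtures of multivariate contaminated normal distributions. J Stat Softw 85(10)

Punzo A, McNicholas PD (2016) Parsimonious mixtures of multivariate contaminated normal distributions. Biom J 58:1506–1537

Schehr G, Majumdar SN (2007) Statistics of the number of zero crossings: from random polynomials to the diffusion equation. Phys Rev Lett 99:060603

Self SG, Liang KY (1987) Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. J Am Stat Assoc 82:605–610

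Södergren A (2013) On the value distribution of the Epstein zeta function in the critical strip. Duke Math J 162:1–48

Takács L (1967) Combinatorial methods in the theory of stochastic processes. Wiley, New York

Tukey JW (1960) A survey of sampling from contaminated distributions. In: Contributions to probability and statistics. Stanford University Press, pp 448–485

von Bahr B, Esseen CG (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann Math Stat 36:299–303

Zolotarev VM (1986) One-dimensional stable distributions. American Mathematical Society, Providence

Zou H (2006) The adaptive lasso and its oracle properties. J Am Stat Assoc 101:1418–1429
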